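# A short proof of the necessary and sufficient condition for the uncertain control gain in linear active disturbance rejection control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an uncertain nonlinear integrator chain with a constant unknown control gain, Chen, Huang and Zhao stated that linear active disturbance rejection control (ADRC) can follow its ideal trajectory with arbitrary accuracy exactly when one matrix is Hurwitz. This paper gives a short, self-contained proof. Necessity comes from one fixed disturbance and the sign of a logarithmic derivative, and it covers eigenvalues on the imaginary axis, which the original argument does not. Sufficiency comes from one Lyapunov inequality. For plants of order at least two, all initial values are allowed. For first-order plants the observer is assumed to start from the measured output, and an example shows that the statement is false if this assumption is dropped.

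**Index Terms:** active disturbance rejection control, extended state observer, uncertain control gain, Hurwitz polynomial.

## I. Introduction

A feedback controller has to work although its model of the plant is inexact. Disturbance rejection methods meet this demand by estimating the model error online and cancelling it. In active disturbance rejection control (ADRC) [1], the estimate comes from an extended state observer (ESO). An error in the control gain is especially delicate, because the cancelling input then changes the quantity being estimated.

Several works bound the admissible gain error. Freidovich and Khalil [2] obtain a sufficient condition for extended high-gain observers by a small gain argument. Xue and Huang [3] obtain an explicit sufficient interval for linear ADRC by the circle criterion. For linear plants with a disturbance observer, Shim and Jo [4] rescale the characteristic polynomial and find a stability condition that is also necessary, apart from marginal cases. Finally, Chen, Huang and Zhao [5, Theorem 1] state an exact condition for linear ADRC: a certain matrix $A_2$ must be Hurwitz.

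The proof in [5] is the only one known to me. Its sufficiency part refers to [3] and to a supplementary file for the analysis of the trajectories. Its necessity part [5, (29)–(50)] estimates the response to a large sinusoid on time windows, uniformly in the observer bandwidth $\omega$, and controls the sign of every component of the estimation error. It also infers that a matrix $\omega A_2+o(\omega)$ is not Hurwitz for large $\omega$ when $A_2$ is not. This inference is invalid if the rightmost eigenvalues of $A_2$ are imaginary, as $\omega A_2-I$ shows. These observations lead to a question.

*Does the exact condition have a short proof that includes the critical gains?*

This paper gives such a proof. Its contributions are the following.

(i) Necessity is reduced to one limit, equation (18), whose two sides have real parts of incompatible signs. Unstable and imaginary eigenvalues are treated together, and no estimate on time windows is needed.

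(ii) Sufficiency is proved in full with one stopping time and one Lyapunov inequality. The initial values are arbitrary when the order $n$ is at least two. For $n=1$, the observer starts from the measured output.

(iii) An example shows that the restriction for $n=1$, which is not stated in [5], cannot be dropped.

The theorem and the scaled error coordinates are taken from [5], and the sufficiency argument is a streamlined form of the high-gain analysis in [2], [3]. The rescaling of the characteristic polynomial follows [4]. The sign property of logarithmic derivatives is the classical one behind the Gauss–Lucas theorem [6]. No result of these works is assumed in the proof.

Section II describes the plant and the controller. Section III states the theorem, Section IV gives two examples, and Section V concludes. The proof is in the Appendix.

## II. Problem Formulation

The setting is that of [5]. For $t\ge t_0$, the plant is

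$$
\dot X=AX+B(\bar b u+f),\qquad y=x_1,\qquad f=g(X,t)+b_\delta u, \tag{1}
$$

where $X=[x_1\ \cdots\ x_n]^T$, $AX=[x_2\ \cdots\ x_n\ 0]^T$ and $B=[0\ \cdots\ 0\ 1]^T$. The constant $\bar b\neq0$ is the nominal gain, and the constant $b_\delta$ is its error. Put

$$
\delta=b_\delta/\bar b,\qquad \beta=1+\delta .
$$

Vectors carry the Euclidean norm and matrices the induced norm.

**Assumption 1.** The function $g$ is $C^1$, and there is a continuous function $\psi$ such that $|g|$, $\|\partial g/\partial X\|$ and $|\partial g/\partial t|$ are at most $\psi(X)$ for all $(X,t)$.

The reference is $R=[r\ \dot r\ \cdots\ r^{(n-1)}]^T$, with $|r^{(i)}|\le\eta_r$ for $0\le i\le n+1$. The ESO with bandwidth $\omega>0$ is

$$
\dot{\hat X}=A\hat X+B(\bar bu+\hat f)+L(y-\hat x_1),\qquad \dot{\hat f}=l_{n+1}(y-\hat x_1). \tag{2}
$$

Here $L=[l_1\ \cdots\ l_n]^T$, $l_i=\phi_i\omega^i$, and the polynomial

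$$
P(z)=z^{n+1}+\phi_1z^n+\dots+\phi_{n+1}
$$

is Hurwitz. The input is

$$
\bar bu=\begin{cases}0,&t<t_u,\\ w-\hat f,&t\ge t_u,\end{cases}\qquad w=r^{(n)}-K^T(\hat X-R), \tag{3}
$$

where $K=[k_1\ \cdots\ k_n]^T$ makes $A_K=A-BK^T$ Hurwitz. All $\phi_i$ and $k_i$ are positive, being coefficients of monic Hurwitz polynomials. The switching time is

$$
t_u=t_0+2(n-1)\|P_1\|\max\Big\{\frac{\ln(\omega\rho_0)}{\omega},\,0\Big\}. \tag{4}
$$

In (4), $\rho_0>0$ is a constant and $P_1>0$ solves $A_1^TP_1+P_1A_1=-I$, where

$$
A_1=\begin{bmatrix}-\phi_1&1&&\\ \vdots&&\ddots&\\ -\phi_n&&&1\\ -\phi_{n+1}&0&\cdots&0\end{bmatrix}. \tag{5}
$$

**Remark 1.** In [5], $\rho_0$ is chosen as a bound for $|x_i(t_0)-\hat x_i(t_0)|$, $2\le i\le n$. The proof below works for every fixed $\rho_0>0$.

## III. Theoretical Results

### A. Well-performed condition and transient performance

The ideal trajectory is defined by

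$$
\dot X^*=AX^*+B\big(r^{(n)}-K^T(X^*-R)\big),\qquad X^*(t_0)=X(t_0). \tag{6}
$$

**Definition 1** ([5]). The ADRC (2)–(4) is *well-performed* if for each $\varepsilon>0$ some bandwidth gives

$$
\sup_{t\ge t_0}\|X(t)-X^*(t)\|\le\varepsilon. \tag{7}
$$

Let $A_2$ be the matrix (5) with $\phi_{n+1}$ replaced by $\beta\phi_{n+1}$. Its characteristic polynomial is

$$
Q(z)=P(z)+\delta\phi_{n+1}.
$$

**Theorem 1.** Fix $n$, $\phi_i$, $K$, $\bar b$, $b_\delta$ and $\rho_0$ as in Section II. If $n=1$, admit only initial values with $\hat x_1(t_0)=y(t_0)$. Then (S1) and (S2) are equivalent.

(S1) $A_2$ is Hurwitz.

(S2) For all $\varepsilon>0$, all initial values and all $\psi,\eta_r$, there is $\omega>0$ such that (7) holds for every $g$ and $r$ obeying the bounds $\psi$ and $\eta_r$.

More precisely, the following hold.

(a) If $A_2$ is Hurwitz and Assumption 1 holds, there are $C,\omega^*,\gamma>0$ such that, for all $\omega\ge\omega^*$, the solution exists on $[t_0,\infty)$ and

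$$
\sup_{t\ge t_0}\|X-X^*\|\le C\Big(\frac{\ln\omega}{\omega}+\frac{|y(t_0)-\hat x_1(t_0)|}{\omega^{\gamma}}\Big). \tag{8}
$$

The constants depend only on the fixed parameters, $\psi$, $\eta_r$ and a bound on the initial values.

(b) If $A_2$ is not Hurwitz, take $r=0$ and zero initial values, so that $X^*=0$. There are a number $\varepsilon_0>0$ and a single disturbance $g=g(t)$, satisfying Assumption 1 with $\psi\equiv1$, such that $\sup_{t\ge t_0}|y(t)|\ge\varepsilon_0$ for every $\omega>0$.

Parts (a) and (b) give the two implications. Both are proved in the Appendix.

**Remark 2.** In [5], the parameters $K,\bar b,b_\delta$ are listed inside (S2). The two gains must be the same in both statements, since they enter $A_2$. Theorem 1 holds for each $K$ separately, so it also holds when (S2) is required for all $K$. By (a) and (b), it makes no difference whether $\omega$ in (S2) may depend on $g$ itself or only on $\psi$.

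### B. The range of the uncertain control gain

For the usual choice $P(z)=(z+1)^{n+1}$, the roots of $Q$ solve $(z+1)^{n+1}=-\delta$. Their largest real part is $-1+|\delta|^{1/(n+1)}$ for $\delta\le0$, and $-1+\delta^{1/(n+1)}\cos\frac{\pi}{n+1}$ for $\delta>0$. For this choice, (S1) therefore becomes

$$
-1<\delta<\sec^{n+1}\frac{\pi}{n+1}, \tag{9}
$$

with no upper limit when $n=1$. The upper limit is the secant bound known from cyclic feedback systems [7]. Table I compares it with the sufficient bound of [3].

**Table I.** Upper limits for $b_\delta/\bar b$ when $P(z)=(z+1)^{n+1}$.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exact limit (9) | $\infty$ | $8$ | $4$ | $2.885\ldots$ | $64/27$ |
| Limit $1+2/n$ of [3] | $3$ | $2$ | $5/3$ | $3/2$ | $7/5$ |

The entry for $n=4$ corrects the value $4$ printed in [5, Table I].

## IV. Examples

The proof does not depend on this section.

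**Example 1 (a critical gain).** Let $n=2$, $P(z)=(z+1)^3$ and $\delta=8$. Then $Q(z)=(z+3)(z^2+3)$ has no root with positive real part. Take $g$ independent of $X$. The implicit function theorem, applied to the expansion (17) at $z=\mathrm i\sqrt3$, gives a closed-loop pole

$$
s=\mathrm i\sqrt3\,\omega+k_2(1+\mathrm i\sqrt3)+O(1/\omega).
$$

Its real part tends to $k_2>0$. The loop is unstable for large $\omega$, and the cause is a term that the leading matrix $\omega A_2$ does not contain.

**Example 2 (the restriction for $n=1$).** Let $n=1$, $t_0=0$, $\bar b=k_1=1$, $b_\delta=0$, $P(z)=(z+1)^2$ and $g=r=0$. Then $A_2=A_1$ is Hurwitz and $t_u=0$. Start from $y(0)=0$, $\hat x_1(0)=1$ and $\hat f(0)=-1$, so that $X^*=0$. Solving (1)–(3) gives

$$
y-\hat x_1=\big((1+\omega)t-1\big)\mathrm e^{-\omega t},\qquad \hat f=-\big(1+\omega(1+\omega)t\big)\mathrm e^{-\omega t},
$$

and hence $\dot y=-y+(1+\omega)^2t\,\mathrm e^{-\omega t}$. It follows that $\int_0^\infty \mathrm e^{-t}y\,dt=1/2$. Thus $\sup_t|y|\ge1/2$ for every $\omega$, and (S1) does not imply (S2) for unrestricted initial values when $n=1$.

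## V. Conclusion

The Hurwitz condition of Chen, Huang and Zhao has been proved by elementary means, with the critical gains included. It characterizes well-performed linear ADRC for the plant (1), for all initial values when $n\ge2$ and for $\hat x_1(t_0)=y(t_0)$ when $n=1$. When the condition fails, one disturbance already defeats every bandwidth.

## VI. Appendix

**Proof of Theorem 1.** Take $t_0=0$. Define

$$
Z=X-X^*,\qquad e=\begin{bmatrix}X-\hat X\\ f-\hat f\end{bmatrix},\qquad k_{n+1}=1 .
$$

Away from the switching time, (1) and (2) give

$$
\dot e_i=e_{i+1}-l_ie_1\quad(1\le i\le n),\qquad \dot e_{n+1}=\dot f-l_{n+1}e_1 . \tag{10}
$$

For $t\ge t_u$, (3) gives $\dot X=AX+B(w+e_{n+1})$. Subtracting (6),

$$
\dot Z=A_KZ+B\sum_{i=1}^{n+1}k_ie_i,\qquad t\ge t_u. \tag{11}
$$

### Sufficiency: proof of (a)

Let $\omega\ge1$ and $\xi_i=\omega^{n+1-i}e_i$. We have $f=g$ before $t_u$, and $f=g+\delta(w-\hat f)$ from $t_u$ on. Since $\dot{\hat f}=l_{n+1}e_1$, (10) becomes

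$$
\dot\xi=\begin{cases}\omega A_1\xi+B_2\,\dot g,&t<t_u,\\ \omega A_2\xi+B_2(\dot g+\delta\dot w),&t>t_u.\end{cases} \tag{12}
$$

Here $B_2=[0\ \cdots\ 0\ 1]^T\in\mathbb R^{n+1}$, and $\dot g$ is the derivative of $g$ along the solution.

Below, $C$ and $c$ are positive constants with the dependence stated in (a). They may change from line to line. Let $T\in(0,\infty]$ be the first time at which $\|Z\|=1$. Since $X^*$ is bounded, $X$ stays in a fixed ball until time $T$, and $g$ and its partial derivatives are bounded by $C$ there. The solution cannot blow up while $\|Z\|\le1$, because (2)–(3) is then a linear system with bounded inputs.

*Step 1: up to the switch.* For $t<\min\{t_u,T\}$ we have $u=0$, so $\|\dot Z\|+|\dot g|\le C$. As $\omega\to\infty$, $t_u\to0$. Hence, for large $\omega$, we have $T>t_u$ and $\|Z\|\le Ct_u$ on $[0,t_u]$.

Let $\xi(0^-)$ be the initial value of $\xi$ computed with $u=0$, and put

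$$
m=\|\mathrm e^{\omega t_uA_1}\xi(0^-)\| .
$$

Variation of constants in (12) gives $\|\xi(t_u^-)\|\le m+C$. Therefore $\hat X$, $\hat f$ and $w$ are bounded by $C(1+m)$ at $t_u$. Only $\xi_{n+1}$ jumps at $t_u$, and the jump is $\delta(w-\hat f)$. Thus

$$
\|\xi(t_u)\|\le C(1+m). \tag{13}
$$

*Step 2: after the switch.* Note that $\|e\|\le\|\xi\|$, and $|l_ie_1|\le\phi_i\|\xi\|$ for $i\le n$. On $[t_u,T)$, each of

$$
\hat X,\qquad w,\qquad \dot X=AX+B(w+e_{n+1}),\qquad \dot{\hat X}=A\hat X+Bw+Le_1
$$

is therefore bounded by $C(1+\|\xi\|)$. The same bound follows for $\dot g$ and $\dot w$.

Let $P_2>0$ solve $A_2^TP_2+P_2A_2=-I$, and put $V=\xi^TP_2\xi$. For large $\omega$, (12) and Young's inequality give

$$
\dot V\le-\omega\|\xi\|^2+C\|\xi\|(1+\|\xi\|)\le-2c\,\omega V+C/\omega .
$$

Together with (13), this yields

$$
\|e(t)\|\le\|\xi(t)\|\le C(1+m)\,\mathrm e^{-c\omega(t-t_u)}+C/\omega,\qquad t_u\le t<T. \tag{14}
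$$

The function $\|\mathrm e^{tA_K}\|$ is bounded and integrable on $[0,\infty)$. Inserting (14) into (11) and using Step 1, we get

$$
\|Z(t)\|\le C\Big(t_u+\frac{1+m}{\omega}\Big),\qquad 0\le t<T. \tag{15}
$$

*Step 3: the size of $m$.* By the definition of $\xi$,

$$
\|\xi(0^-)\|\le\omega^n|e_1(0)|+C\omega^{n-1}.
$$

If $n=1$, then $t_u=0$ and $e_1(0)=0$, so $m\le C$. If $n\ge2$, Lemma 1 below gives $\gamma>0$ with $\|\mathrm e^{\tau A_1}\|\le C\mathrm e^{-(1+\gamma)\tau/(2\|P_1\|)}$ for $\tau\ge0$. By (4), $\|\mathrm e^{\omega t_uA_1}\|\le C\omega^{1-n-\gamma}$, so

$$
m\le C\big(1+|e_1(0)|\,\omega^{1-\gamma}\big).
$$

In both cases (15) gives the bound (8) on $[0,T)$. For large $\omega$ this bound is below $1/2$, which forces $T=\infty$. This proves (a). $\square$

**Lemma 1.** If $n\ge2$, every eigenvalue $\lambda$ of $A_1$ satisfies $\operatorname{Re}\lambda<-1/(2\|P_1\|)$.

*Proof.* Let $A_1v=\lambda v$ with $\|v\|=1$. The Lyapunov equation gives

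$$
\operatorname{Re}\lambda=-\frac1{2v^*P_1v}\le-\frac1{2\|P_1\|}.
$$

If equality holds, then $P_1v=\|P_1\|v$, and the Lyapunov equation applied to $v$ gives $A_1^Tv=\bar\lambda v$. Thus $v_i=\bar\lambda v_{i+1}$ for $1\le i\le n$, and in particular $v_1\ne0$. The first two rows of $A_1v=\lambda v$ now read $\phi_iv_1=(1-|\lambda|^2)v_{i+1}$ for $i=1,2$. Since $v_2=\bar\lambda v_3$, we obtain $\phi_1=\bar\lambda\phi_2$. This is impossible, because $\phi_1,\phi_2>0>\operatorname{Re}\lambda$. $\square$

### Necessity: proof of (b)

Take $r=0$ and zero initial values, so that $Z=X$. By (4), $t_u\le t_1:=2(n-1)\|P_1\|\rho_0$ for every $\omega$. Choose

$$
g(t)=\begin{cases}0,&t\le t_1,\\ (t-t_1)^2\mathrm e^{-(t-t_1)},&t>t_1.\end{cases}
$$

This function is $C^1$ and satisfies $|g|,|\dot g|\le1$. The loop is at rest until $t_1$, and is linear and time invariant afterwards. Move the time origin to $t_1$.

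Suppose that $\varepsilon:=\sup_t|y(t)|$ is finite and tends to $0$ along some sequence of bandwidths. It suffices to show that $Q$ is then Hurwitz. From here on, $\omega$ runs through this sequence.

*Step 1: the transfer function.* Put $p_0=1$ and $p_i=sp_{i-1}+l_i$, and define

$$
p=p_{n+1}=\omega^{n+1}P(s/\omega),\qquad k=\sum_{i=0}^nk_{i+1}s^i,\qquad N=\sum_{i=0}^nk_{i+1}p_i .
$$

Both $p$ and $k=\det(sI-A_K)$ are Hurwitz. Denote Laplace transforms by tildes. From (10), $\tilde e_{i+1}=p_i\tilde e_1$ for $0\le i\le n$, and $s\tilde f=p\tilde e_1$. From (11), $k\tilde y=N\tilde e_1$. Eliminating $u$ from (1) gives $\tilde g=\beta\tilde f-\delta s^n\tilde y$. Multiplying this last equation by $sN$ yields

$$
D\tilde y=sN\tilde g=\frac{2sN}{(s+1)^3},\qquad D:=\beta kp-\delta s^{n+1}N. \tag{16}
$$

Since $y$ is bounded, $\tilde y$ is analytic for $\operatorname{Re}s>0$, and (16) holds throughout that half-plane.

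*Step 2: two consequences of (16).* First put $s=1$. Since $|\tilde y(1)|\le\varepsilon$ and $N(1)\ge1$,

$$
\tfrac14\le\varepsilon\big(|\beta|\,k(1)\,p(1)+|\delta|\big),\qquad p(1)=1+\sum_{i=1}^{n+1}\phi_i\omega^i .
$$

As $\varepsilon\to0$, this forces $\beta\ne0$ and $\omega\to\infty$.

Second, $D$ has no zero with $\operatorname{Re}s>0$. By (16), such a zero would be a zero of $N$, and hence of the Hurwitz polynomial $\beta kp$.

*Step 3: the logarithmic derivative.* Each $p_i$ is homogeneous of degree $i$ in $(s,\omega)$. Also $sp_n=p-l_{n+1}$ and $s^2p_{n-1}=p-l_ns-l_{n+1}$. Keeping the terms $i=n$ and $i=n-1$ of $k$ and $N$, we find

$$
\frac{D(\omega z)}{\omega^{2n+1}}=z^nQ(z)+\frac{k_n}{\omega}\,z^{n-1}\big(Q(z)+\delta\phi_nz\big)+O(\omega^{-2}). \tag{17}
$$

The remainder is $\omega^{-2}$ times a polynomial in $z$ and $1/\omega$, so (17) may be differentiated in $z$.

Assume that $Q(\lambda)=0$ and $\operatorname{Re}\lambda\ge0$. Then $\lambda\ne0$, because $Q(0)=\beta\phi_{n+1}\neq0$. Moreover $\delta=-P(\lambda)/\phi_{n+1}\neq0$, because $P$ is Hurwitz. Since $Q'=P'$, (17) and its derivative at $z=\lambda$ give

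$$
\omega^{-2n}D(\omega\lambda)\to k_n\delta\phi_n\lambda^n\ne0,\qquad \omega^{-2n}D'(\omega\lambda)\to\lambda^nP'(\lambda).
$$

Dividing,

$$
\frac{D'(\omega\lambda)}{D(\omega\lambda)}\ \longrightarrow\ -\frac{\phi_{n+1}}{k_n\phi_n}\cdot\frac{P'(\lambda)}{P(\lambda)} . \tag{18}
$$

For a polynomial $F$ with zeros $s_j$, we have $F'(s)/F(s)=\sum_j(s-s_j)^{-1}$. The zeros of $D$ satisfy $\operatorname{Re}s_j\le0$, so the left side of (18) has nonnegative real part. The zeros of $P$ satisfy $\operatorname{Re}s_j<0$, so the right side has strictly negative real part. This contradiction shows that $Q$, and hence $A_2$, is Hurwitz. This proves (b) and completes the proof of Theorem 1. $\square$
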